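\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\corruption}{\mathsf{corruption}}
\newcommand{\side}{\mathsf{side}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Alg}{\textsf{Peel-and-Poison}}

\title{A Simple Deterministic Algorithm for $k$-NN Poisoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ihara Centurion et al.\ give an $\eps n$-additive approximation of the optimal
label poisoning against $k$-nearest neighbor classification of $n$ points in
$\mathbb{R}^d$, using multi-scale random partitions. We give a short elementary
proof that replaces these partitions by the choice of a densest cube. The
algorithm is deterministic and, given the neighbor lists, runs in time
$n\cdot 2^{(2dk/\eps)^{O(d)}}\le n\cdot 2^{2^{O(d\log d+k/\eps)}}$. This improves
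their stated bound $n\cdot 2^{2^{O(d+k/\eps)}}$ in every fixed dimension. For
unbounded $d$, their calculation also incurs the term $d\log d$, and we show
that replacing it by $d$ would put NP in randomized time $2^{N^{o(1)}}$.
\end{abstract}

\section{Introduction}

In a label poisoning attack, an adversary changes a few training labels in order
to make a classifier err as often as possible. An attack that is provably close
to optimal measures the robustness of the classifier on the given data, since no
other attack can do much more harm. Ihara Centurion et al.~\cite{source} proposed
such an attack against the $k$-nearest neighbor classifier ($k$-NN). They split
the data into small clusters, attack each cluster by brute force, and divide the
budget among the clusters. We keep this plan and simplify its geometric part.

\paragraph{Why is one scale enough?}
Distances to nearest neighbors can vary wildly across a data set. For this
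reason, \cite{source} takes a random partition of Euclidean space~\cite{CCGGP} at
every scale, and glues these partitions together in the manner of Lee and
Naor~\cite{LN}. If the clusters are removed one at a time, however, it is enough
to show that a \emph{single} good cluster exists. We may look for it at any scale
we like, and we find it where the remaining points are densest.

\subsection{Our Results}

Let $X\subset\mathbb{R}^d$ be a set of $n$ points with labels in $\{1,2\}$, let
$k<n$ be odd, and let $0<\eps\le 1$. An \emph{$m$-poison} is a set $Y\subseteq X$
of at most $m$ points. It \emph{corrupts} $x\in X$ if, once the labels of $Y$ are
flipped, the majority label among the $k$ nearest neighbors of $x$ differs from
the original label of $x$. We write $\corruption(X,Y)$ for the number of
corrupted points, and $\OPT_m(X)$ for its maximum over all $m$-poisons.

As in \cite{source}, the running time does not include the search for nearest
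neighbors. In fixed dimension this search takes time $O(n\log n+kn)$~\cite{CK}.

\begin{theorem}\label{thm:main}
Given $m$, $\eps$, and the labels and neighbor lists of $X$, the deterministic
Algorithm \Alg\ computes an $m$-poison with corruption at least
$\OPT_m(X)-\eps n$, in time
\[
n\cdot 2^{(2dk/\eps)^{O(d)}}\;\le\; n\cdot 2^{2^{O(d\log d+k/\eps)}}.
\]
The implied constants are absolute.
\end{theorem}

Theorem~1 of \cite{source} asserts the same corruption in expectation, in time
$n\cdot 2^{2^{O(d+k/\eps)}}$. Theorem~\ref{thm:main} gives this bound for every
fixed $d$, and more generally whenever $d\log d=O(k/\eps)$. For fixed $d$, it
also lowers the dependence on $k/\eps$ from doubly to singly exponential.

For unbounded $d$ the stated bound needs a correction. The cluster size derived
in \cite[Section~3.1, Step~2]{source} is
\[
k\bigl(\sqrt d\,2^{8k/\eps}\bigr)^{d+O(1)}=2^{\Theta(d\log d+dk/\eps)},
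\]
which is $2^{O(d+k/\eps)}$ only for bounded $d$. That calculation therefore gives
time $n\cdot 2^{2^{O(d\log d+dk/\eps)}}$, a bound that Theorem~\ref{thm:main}
implies for all $d$, $k$ and $\eps$. We do \emph{not} prove the stated bound with
a constant independent of $d$. Our second result explains why.

\begin{theorem}\label{thm:hard}
Suppose that, for $k=3$ and rational inputs, a randomized algorithm computes an
$m$-poison with expected corruption at least $\OPT_m(X)-\eps n$, in time
$2^{2^{o(d\log d)+O(1/\eps)}}$ times a polynomial in the input length. Then every
problem in NP has a bounded-error randomized algorithm that takes time
$2^{N^{o(1)}}$ on inputs of length $N$.
\end{theorem}

This conclusion is much stronger than the failure of the Exponential Time
Hypothesis, which concerns only time $2^{o(N)}$ for 3-SAT. The proof of
Theorem~\ref{thm:main} uses neither Theorem~\ref{thm:hard} nor any outside
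result.

\subsection{Related Work}

Approximating an optimum by cutting a graph into small pieces goes back to Lipton
and Tarjan~\cite{LT}. For fixed $d$, suitable pieces of the $k$-NN graph can be
obtained by recursive use of the separator theorem of Miller, Teng, Thurston and
Vavasis~\cite{MTTV}. The arguments closest to ours are the separator proofs of
Smith and Wormald~\cite{SW} and Har-Peled~\cite{HP}. From them we take the idea
of enlarging an extremal region and counting small and large objects separately.
Choosing the region by density lets us do without a random boundary, a balance
condition, or a recursion.

Lemma~\ref{lem:long} is a variant of the classical cone argument for $k$-NN
graphs (see \cite{HP}). Its conclusion is essentially what Le and Than~\cite{LeT}
call lankiness. Repeated removal of small connected sets with few outgoing edges
is used by Hassidim, Kelner, Nguyen and Onak~\cite{HKNO}. We divide the budget by
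the standard greedy rule for multiple-choice knapsack (see \cite{SZ}), which
avoids the dynamic programming table of size $O(nm)$ in \cite{source}.
Vartanian, Rosenbaum and Alfeld~\cite{VRA} prove NP-hardness for a different
attack on $k$-NN, in which points are inserted.

Our argument also repairs a gap in \cite[Lemma~4]{source}. Suppose that $X$
consists of a very tight group of $k+1$ points and one distant point $p$. The
diameter bound of that lemma always separates $p$ from its nearest neighbor,
whereas its second assertion allows this only with probability $\eps/k$. Long
arcs that enter a dense region are handled here by Lemma~\ref{lem:long}.

\subsection{Notation}

For $x\in X$, let $\Gamma(x)$ consist of the $k$ points of $X\setminus\{x\}$
nearest to $x$, with ties broken arbitrarily. For each $y\in\Gamma(x)$ there is
an \emph{arc} $x\to y$, with tail $x$, head $y$ and length $\|x-y\|$. By
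definition,
\begin{equation}\label{eq:knn}
\text{if $x\to y$ is an arc, then at most $k$ points $x'\in X$ satisfy
$\|x-x'\|<\|x-y\|$.}
\end{equation}
We write $e(S,T)$ for the number of arcs between $S$ and $T$, in either
direction. A subset of $X$ is \emph{connected} if it induces a connected graph
when directions are ignored. Cubes are closed and axis-parallel.

\subsection{Organization}

Section~\ref{sec:clusters} shows that a good cluster always exists.
Section~\ref{sec:alg} proves Theorem~\ref{thm:main}, and Section~\ref{sec:hard}
proves Theorem~\ref{thm:hard}. Section~\ref{sec:conc} concludes.

\section{Clusters in nearest neighbor graphs}\label{sec:clusters}

We first bound the number of long arcs at a cube, and then choose a cube whose
boundary is crossed by few short arcs. Set
\[
h=\lceil 34dk/\eps\rceil,\qquad K=2k^2(5dh)^{2d},\qquad s=2^{d+1}hK .
\]

\begin{lemma}[Long arcs]\label{lem:long}
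Let $\rho>0$, and let $Q$ be a cube of side at most $2h\rho$. At most $K$ arcs of
length at least $\rho$ have an endpoint in $Q$. In particular, taking $\rho$
small, every point is an endpoint of at most $K$ arcs.
\end{lemma}

\begin{proof}
Divide each of $Q$ and $[-1,1]^d$ into $(5dh)^d$ equal cubical cells. Their
diameters are less than $\rho/2$ and $1/2$, respectively. For each arc $x\to y$
in question, choose an endpoint in $Q$, and write $x=y+\ell u$ with $\|u\|=1$ and
$\ell\ge\rho$. Classify the arcs by whether the chosen endpoint is the tail or
the head, by the cell of that endpoint, and by the cell of $u$. There are
$2(5dh)^{2d}$ classes.

Let $x\to y$ be a longest arc of a class, and let $x'\to y'$, with
$x'=y'+\ell'u'$, be any arc of that class. If the tails were chosen, then
$\|x-x'\|<\rho/2<\ell$. If the heads were chosen, then
\[
\|x-x'\|\le\|y-y'\|+(\ell-\ell')+\ell'\|u-u'\|<\rho/2+\ell-\ell'/2\le\ell .
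\]
By \eqref{eq:knn}, the class has at most $k$ tails, and so at most $k^2$ arcs.
\end{proof}

Call a nonempty set $C\subseteq U$ \emph{detachable from $U$} if it is connected,
$|C|\le s$, and $e(C,U\setminus C)\le\eps|C|/2$.

\begin{lemma}[Densest cube]\label{lem:dense}
Every nonempty $U\subseteq X$ has a detachable subset.
\end{lemma}

\begin{proof}
We may ignore connectivity, since both $|C|$ and $e(C,U\setminus C)$ are additive
over the components of $C$. If $|U|<hK$, take $C=U$. Otherwise, among the cubes
$Q$ containing at least $hK$ points of $U$, let $Q_0$ maximize the density
\[
|U\cap Q|\,/\,\side(Q)^{2d}.
\]
The maximum exists, as it suffices to consider one smallest enclosing cube for
each subset of $U$. Write $\side(Q_0)=h\rho$. For $i=0,1,2$, let $Q_i$ be the
concentric cube of side $(h+2i)\rho$, and let $U_i=U\cap Q_i$. We show that
$C=U_1$ works.

We have $|U_0|<2^dhK$. Otherwise, the fullest of the $2^d$ half-size subcubes of
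$Q_0$ would contain at least $hK$ points of $U$ and would have larger density.
Comparing $Q_0$ with $Q_2$ gives
\begin{equation}\label{eq:growth}
|U_2|\le(1+4/h)^{2d}\,|U_0|\le(1+16d/h)\,|U_0| .
\end{equation}
In particular $|U_1|\le 2|U_0|\le s$.

Consider the arcs between $U_1$ and $U\setminus U_1$. By Lemma~\ref{lem:long}, at
most $K\le|U_0|/h$ of them have length at least $\rho$. Each shorter one has both
endpoints in $U_2\setminus U_0$. Every point is the tail of $k$ arcs, so by
\eqref{eq:growth} there are at most $16dk|U_0|/h$ shorter ones. Hence
$e(U_1,U\setminus U_1)\le 17dk|U_0|/h\le\eps|U_1|/2$.
\end{proof}

\section{Poisoning $k$-NN}

\subsection{The main poisoning algorithm}\label{sec:alg}

The cubes are needed only in the analysis. The algorithm itself never looks at
coordinates.

\medskip\noindent
\textbf{Algorithm \Alg.} If $n<2s/\eps$, try all $m$-poisons and return the best.
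Otherwise:
\begin{description}
\item[Step 1.]
Starting from $U=X$, repeatedly remove from $U$ a set detachable from $U$. By
Lemma~\ref{lem:dense}, the removed sets partition $X$. We call them
\emph{clusters}, and we call $x$ \emph{interior} if $\Gamma(x)$ lies in the
cluster of $x$.

\item[Step 2.]
For each cluster $C$ and each $j\in\{0,\dots,|C|\}$, find by brute force a set
$Y_{C,j}\subseteq C$ of at most $j$ points that corrupts as many interior points
of $C$ as possible. Let $f_C(j)$ be their number.

\item[Step 3.]
Let $\bar f_C$ be the least concave majorant of $f_C$ on $[0,|C|]$. It is
nondecreasing, and its maximal linear pieces have integer endpoints, at which
$\bar f_C=f_C$. Start with $j_C=0$ for all $C$. Scan the pieces of all the
$\bar f_C$ in order of nonincreasing slope, each time moving the corresponding
$j_C$ to the right end of the piece. Stop before the first piece, if any, that
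would make $\sum_C j_C>m$. Return $Y=\bigcup_C Y_{C,j_C}$.
\end{description}

\begin{lemma}\label{lem:corr}
The output $Y$ is an $m$-poison with $\corruption(X,Y)\ge\OPT_m(X)-\eps n$.
\end{lemma}

\begin{proof}
We may assume $s\le\eps n/2$. Clearly $|Y|\le m$. Let $\lambda$ be the slope of
the piece at which Step~3 stops, or $0$ if there is none. The unused budget is
less than the width of that piece, and a piece rises by at most $s$. So in either
case $\lambda(m-\sum_C j_C)\le s$.

The slopes of $\bar f_C$ are at least $\lambda$ to the left of $j_C$, and at most
$\lambda$ to its right. Hence $f_C(j)\le f_C(j_C)+\lambda(j-j_C)$ for all $j$.
For an optimal $m$-poison $Z$, this gives
\[
\sum_C f_C(|Z\cap C|)\le\sum_C f_C(j_C)+\lambda\Bigl(m-\sum_C j_C\Bigr)
\le\corruption(X,Y)+\eps n/2 .
\]
The left side is at least the number of interior points corrupted by $Z$. Every
non-interior point is the tail of an arc between two clusters. Charging such an
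arc to the cluster removed first shows that there are at most
$\sum_C\eps|C|/2=\eps n/2$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:corr}, only the running time remains. A connected set of at
most $s$ points that contains $x$ is the vertex set of a walk from $x$ with fewer
than $2s$ steps. Degrees are at most $K$, so all such sets can be listed and
tested in time $K^{O(s)}$.

For Step~1, keep a stack of points, initially all of $X$. Pop a point $x$. If
some detachable set $C$ contains $x$, remove $C$ from $U$ and push the remaining
points adjacent to $C$. A set can become detachable only when an adjacent cluster
is removed, so after each iteration every detachable set has a point on the
stack. Thus $U$ is empty when the stack is. Each arc causes at most one push, so
there are at most $(k+1)n$ iterations.

Step~2 takes time $n\cdot 2^{O(s)}$. So does Step~3, by bucket sort, since every
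slope is a ratio of integers between $0$ and $s$. Including the case $n<2s/\eps$,
the total is $n\cdot 2^{O(s\log K+s/\eps)}=n\cdot 2^{(2dk/\eps)^{O(d)}}$.
Finally, $\log_2z\le z$ gives
\[
d\log_2\frac{2dk}{\eps}=d\log_2(2d^2)+d\log_2\frac{k}{d\eps}
\le d\log_2(2d^2)+\frac k\eps .\qedhere
\]
\end{proof}

\subsection{The dependence on the dimension}\label{sec:hard}

This section serves only to justify the term $d\log d$. We use the APX-hardness
of Max-Cut in the following form.

\begin{lemma}[\cite{AK}]\label{lem:maxcut}
There is a constant $\eta\in(0,1)$ such that, given a graph of maximum degree $3$
with $M$ edges, it is NP-hard to find a cut whose size is within $\eta M$ of the
maximum.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $G$ be such a graph, with $M$ large and no isolated vertices. Let $L$ be the
least odd integer with $L^L\ge M^3$, so that $L\log L=O(\log M)$. We encode $G$
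in an instance with $d=\Theta(L)$ and $1/\eps=O(L)$.

\emph{Subdividing.}
Properly color the edges of $G$ with five colors. Form a graph $H$ by replacing
each edge with a directed path of $L$ edges. On a path that replaces an edge of
color $a$, give the $i$-th edge and the $i$-th inner vertex the color $(a,i)$.
Give the vertices of $G$ the color $0$. Write $c(\cdot)$ for these colors.
Adjacent vertices of $H$ have different colors. Distinct edges of one color start
at distinct vertices of one color.

\emph{Embedding.}
For $v\in V(G)$, choose $g(v)$ independently and uniformly from a ball of radius
$L/4$ in $\mathbb{R}^L$. Extend $g$ to $V(H)$ by spacing each path evenly along a
segment. Adjacent vertices are then at distance at most $1/2$. If $w\ne w'$ have
the same color, then $g(w)$ and $g(w')$ depend on disjoint sets of random points,
and $g(w)$ gives weight at least $1/2$ to one of them. Conditioned on all the
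others, $g(w)$ is uniform in a ball of radius at least $L/8$. So
$\|g(w)-g(w')\|\le2$ has probability at most $(16/L)^L$. Since $|V(H)|\le2LM$ and
$(2LM)^2(16/L)^L=o(1)$, with probability $1-o(1)$ any two vertices of one color
are more than $2$ apart. Assume that this holds.

\emph{The instance.}
Add $O(L)$ coordinates, with orthonormal basis vectors $u_c$ for each vertex
color $c$, $u'_{c,b}$ for each edge color $c$ and $b\in\{1,2\}$, and $u_*$. Place
\begin{itemize}
\item for each $w\in V(H)$, a point $p_w=g(w)+u_{c(w)}$ and four \emph{guards} at
$p_w+u_*$, all with label $1$;
\item for each directed edge $ww'$ of $H$ and each $b\in\{1,2\}$, two
\emph{twins} with label $b$, both at
\[
g(w)+\tfrac12\bigl(u_{c(w)}+u_{c(w')}\bigr)+u'_{c(ww'),b}.
\]
\end{itemize}
There are $n\le14LM$ points. The three nearest neighbors of a guard are the other
guards of its vertex. Those of $p_w$ are guards of $w$, since these are at
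squared distance $1$ and all other points are at squared distance at least $3/2$.

The three nearest neighbors of a twin of $ww'$ are its partner, $p_w$ and
$p_{w'}$. Indeed, these are at squared distance at most $7/4$, while the squared
distance is at least
\begin{itemize}
\item $5/2$ to a guard, or to a point $p_v$ with $c(v)\notin\{c(w),c(w')\}$;
\item $9/4$ to any other $p_v$ with $v\ne w,w'$, because then
$\|g(v)-g(w)\|\ge3/2$;
\item $2$ to a twin of another pair, because either the vectors $u'$ differ or
the $g$-coordinates are more than $2$ apart.
\end{itemize}
These descriptions of the neighbors survive moving each point by at most $1/100$.
So we can make the points distinct and rational, with $O(\log n)$ bits per
coordinate, and $g$ need only be sampled to finite precision. Set $m=n$.

\emph{Poisons and cuts.}
The labels of the points $p_w$ after poisoning define a cut of $H$ and, by
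restriction, a cut of $G$, say of size $z$. Guards and twins are neighbors only
of points with their own original label, so flipping all of them never lowers the
corruption. Once this is done, all guards and all $p_w$ are corrupted. An edge of
$H$ then has four corrupted twins if it is cut, and two otherwise. As $L$ is odd,
the largest possible number of cut edges on a path is $L$ if its ends are
separated, and $L-1$ if not. Therefore
\[
\corruption(X,Y)\le 5|V(H)|+2|E(H)|+2(L-1)M+2z,
\]
and every cut of $G$ comes from a poison that attains equality. If $z^*$ is the
size of a maximum cut of $G$, it follows that
$2(z^*-z)\le\OPT_m(X)-\corruption(X,Y)$.

Run the supposed algorithm with $\eps=\eta/(14L)$. Then
$\mathbb{E}[z^*-z]\le\eps n/2\le\eta M/2$, so $z\ge z^*-\eta M$ with probability
at least $1/2$. Repeating the whole procedure and keeping the best cut amplifies
the success probability. Each run takes time
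$M^{O(1)}\cdot2^{2^{o(L\log L)}}=2^{M^{o(1)}}$, and the theorem follows from
Lemma~\ref{lem:maxcut}.
\end{proof}

\section{Conclusion}\label{sec:conc}

A nearly optimal poison against $k$-NN can be found from the neighbor lists
alone, deterministically and in time linear in $n$. The geometry needed is a
count of long arcs and the choice of a densest cube. We have not treated the
variant with separate training and test sets \cite[Theorem~2]{source}. There a
training point can be a neighbor of arbitrarily many test points, and it would be
interesting to find an equally short argument.

\end{document}
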